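\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\ms}{\mathsf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\hg}{\widehat g}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\epsilon}
\newcommand{\setint}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\tr}{tr}
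\DeclareMathOperator{\proj}{proj}

\title{Robust coordinate gradient descent with nearly minimax excess risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear learning from $n$ heavy-tailed samples in dimension $d$, a fraction $\eta$ of which is chosen by an adversary.
The robust coordinate gradient descent of Ga\"iffas and Merad costs $O(n)$ per iteration, but its excess risk bound can exceed the minimax rate by a factor $d$.
Spectral filtering avoids this factor by reading the whole dataset at each iteration.
We give a coordinate method with amortized cost $\widetilde O(n)$ per iteration and excess risk
$\lambda^{-1}\sigma^2(\eta+(\widetilde O(d)+\log(1/\delta))/n)^{2\alpha/(1+\alpha)}$.
Here $\lambda$ is the strong convexity constant and $\sigma$ bounds the moments of order $1+\alpha$ of the one-dimensional projections of the gradient noise.
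This is minimax optimal except for one logarithm multiplying $d$.
The method converges at the accelerated rate and needs neither $\sigma$ nor $\alpha$.
For least squares with condition number $\kappa$, fourth moments on the features and $\eta\kappa\lesssim1$, it reaches prediction error $O(\sqrt{\eta\kappa})$ from $\widetilde O(d/\eta)$ samples.
The best previous fast algorithms needed $\widetilde O(d/\eta^4)$ samples for Gaussian features, and more than $d^2$ samples in general.
\end{abstract}

\section{Introduction}

A standard way to protect a learning algorithm against outliers and heavy tails is to feed it robust estimates of the gradient~\cite{PSBR}.
Ga\"iffas and Merad~\cite{GM} observed that coordinate gradient descent (CGD) suits this purpose, because each step needs only one robust univariate mean.
The drawback is statistical: the errors made on the $d$ coordinates add up.
We show that the cheap iterations of CGD can be kept without paying this price.

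\paragraph{Setting.}
Let $(X,Y)$ be a random pair with $X\in\R^d$. We want to minimize
\[
R(\theta):=\E[\ell(X^\top\theta,Y)]\quad\text{over}\quad\Theta=\Theta_1\times\dots\times\Theta_d,
\]
a product of compact intervals of positive length, with diameter $\Delta$.
Let $\theta^\star$ be a minimizer and $R^\star=R(\theta^\star)$.
We write $x^j$ for the $j$-th coordinate of $x$, $\|\cdot\|$ for the Euclidean and operator norms, and $\setint n=\{1,\dots,n\}$.
The letter $C$ denotes absolute constants and $C_\alpha,c_\alpha$ denote constants that depend only on $\alpha$. Their values may change from line to line.

\begin{assumption}\label{a:loss}
Each $\ell(\cdot,y)$ is convex with a $\gamma$-Lipschitz derivative $\ell'(\cdot,y)$.
The risk and $\E\|X\|^2$ are finite, and $G(\theta):=\ell'(X^\top\theta,Y)X$ is integrable.
For some $\alpha\in(0,1]$, the function
\[
\sigma(\theta):=\sup_{\|v\|=1}\Big(\E\big|\langle v,G(\theta)-\nabla R(\theta)\rangle\big|^{1+\alpha}\Big)^{1/(1+\alpha)}
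\]
satisfies $\sigma:=\sup_{\theta\in\Theta}\sigma(\theta)<\infty$.
\end{assumption}

\begin{assumption}\label{a:data}
The data $(X_i,Y_i)_{i\in\setint n}$ are produced by an adversary who sees $n$ independent copies of $(X,Y)$ and replaces at most $\eta n$ of them.
\end{assumption}

\begin{assumption}\label{a:opt}
On $\Theta$, the risk is $\lambda$-strongly convex, and $\partial_jR$ is $L_j$-Lipschitz along the $j$-th coordinate for each $j$.
\end{assumption}

\paragraph{Robust coordinate gradient descent.}
Put $\beta:=2\alpha/(1+\alpha)$ and $M_j:=\sup_{\theta\in\Theta}\E|G(\theta)^j-\partial_jR(\theta)|^{1+\alpha}$.
Theorem~1 of~\cite{GM}, combined with the trimmed mean (Proposition~3 there), bounds the excess risk after $T$ iterations by two terms.
The optimization error decays like $(1-\lambda/\sum_jL_j)^T$. The leading part of the statistical error is of order
\begin{equation}\label{e:old}
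\frac1\lambda\Big(\sum_{j=1}^dM_j^{2/(1+\alpha)}\Big)\Big(\eta+\frac{d\log(n\Delta)+\log(1/\delta)}n\Big)^{\beta}.
\end{equation}
For $\alpha=1$ and gradients with identity covariance, this is $(d\eta+\widetilde O(d^2/n))/\lambda$.
The first term reflects the weakness of coordinate-wise estimators against corruption.
The second contains an extra factor $d$ caused by the reuse of the data, whose removal is left open in~\cite{GM}.

\paragraph{Main contributions.}
\begin{itemize}
\item Theorem~\ref{t:main} replaces the sum in~\eqref{e:old} by $\sigma^2$, which is never larger and can be $d$ times smaller.
It also reduces the number of iterations from $\sum_jL_j/\lambda$ to $\sum_j\sqrt{L_j/\lambda}$, up to a logarithm.
An iteration costs $\widetilde O(n)$ on average.
The statistical error is optimal up to one logarithm (Proposition~\ref{p:lower}).
\item Theorem~\ref{t:local} shows that the same algorithm is governed by the noise level near $\theta^\star$, and not by its supremum over $\Theta$.
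For least squares, this improves the assumptions, the sample size and the running time of Adil et al.~\cite{ABCS} at once (Corollary~\ref{c:ls}).
\item Both theorems rest on an estimator that spreads spectral filtering over $d$ iterations while the parameter moves (Section~\ref{s:est}).
With heavy tails, the clean samples that look like outliers change from one iterate to the next.
We control them along whole trajectories (Proposition~\ref{p:reg}).
\end{itemize}

\section{Accelerated robust coordinate gradient descent}

Fix a confidence level $\delta\in(0,1)$, a precision $N\ge\max(n,3)$ and a positive number
\[
B\ge\max\Big(\gamma\Delta\,\E\|X\|^2,\ \sup_{\theta\in\Theta}\|\nabla R(\theta)\|\Big).
\]
When $\nabla R(\theta^\star)=0$, as assumed in~\cite{GM}, the maximum equals its first argument.
A crude bound $B$ is enough, since it enters the results only through $B/N$.
The robustness parameter is any $\eps$ such that
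\begin{equation}\label{e:eps}
\eta+C_0\frac{d\log N+\log(1/\delta)}n\le\eps\le10^{-3},
\end{equation}
where $C_0$ is a large absolute constant. For $x\ge0$ we set
\[
\cE(x):=x^2\eps^{\beta}+\eps B^2/N^2 .
\]

\subsection{Iterations}

Let
\[
c_j:=\sqrt{\frac{\lambda}{2L_j}}\qquad\text{and}\qquad\frac1\tau:=\sum_{j=1}^d\frac1{c_j}.
\]
Since $\lambda\le L_j$, we have $c_j<1$ and $\tau d<1$.
Algorithm~\ref{alg:cgd} is an accelerated proximal coordinate method in the style of~\cite{LLX}, with the sampling distribution of~\cite{AQRY}.
The vector $\hg_t$ is represented by $n$ sample weights, and only its coordinate $j_t$ is ever computed.
A \emph{cycle} is a block of $d$ iterations starting at a multiple of $d$.

\begin{algorithm}[ht]
\caption{Accelerated robust CGD}\label{alg:cgd}
\begin{algorithmic}[1]
\STATE Choose $\theta_0\in\Theta$ and set $z_0\gets\theta_0$
\FOR{$t=0,\dots,T-1$}
\STATE $\vt_t\gets(\theta_t+\tau z_t)/(1+\tau)$ and $\bar z_t\gets(1-\tau)z_t+\tau\vt_t$
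\STATE Obtain from Algorithm~\ref{alg:est} an estimate $\hg_t$ of $\nabla R(\vt_t)$
\STATE Independently of the past, draw $j_t$ with $\P[j_t=j]=\tau/c_j$
\STATE For $j=j_t$: $z_{t+1}^j\gets\proj_{\Theta_j}(\bar z_t^j-c_j\hg_t^j/\lambda)$ and $\theta_{t+1}^j\gets\vt_t^j+c_j(z_{t+1}^j-\bar z_t^j)$
\STATE For $j\ne j_t$: $z_{t+1}^j\gets\bar z_t^j$ and $\theta_{t+1}^j\gets\vt_t^j$
\ENDFOR
\RETURN $\theta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees under strong convexity}

In the statements below, the probability refers to the sample and the expectation to the random choices of the algorithm, as in~\cite{GM}.

\begin{theorem}\label{t:main}
Grant Assumptions~\ref{a:loss}--\ref{a:opt} and~\eqref{e:eps}.
With probability at least $1-\delta$, for every choice of the outliers and every $T$,
\begin{equation}\label{e:main}
\E[R(\theta_T)]-R^\star\le2\big(R(\theta_0)-R^\star\big)\Big(1-\frac\tau2\Big)^T+\frac{C_\alpha}\lambda\Big(\sigma^2\eps^{2\alpha/(1+\alpha)}+\frac{\eps B^2}{N^2}\Big).
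\end{equation}
On any dataset, a cycle of $d$ iterations takes $O(nd\log^7N)$ operations in expectation.
\end{theorem}

We count as one operation an arithmetic operation on reals, an evaluation of $\ell'$, or the draw of a uniform or Gaussian variable.
All proofs are in Appendix~\ref{s:proofs}.

\paragraph{Comparison with~\cite{GM}.}
The Minkowski and Cauchy--Schwarz inequalities give $\sigma^2\le\sum_jM_j^{2/(1+\alpha)}$.
For $\alpha=1$, the left side is the largest operator norm of the gradient covariance, while the right side is at least its largest trace.
Suppose that $\Delta\ge1$, and take $N=n\Delta$, $B=\gamma\Delta\E\|X\|^2$ and the smallest $\eps$ allowed.
The last term of~\eqref{e:main} is then dominated by a term of~\cite[Proposition~3]{GM} that we left out of~\eqref{e:old}.
So our bound is at least as good up to constants, and in the isotropic case it turns $d\eta+\widetilde O(d^2/n)$ into $\eta+\widetilde O(d/n)$.

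There are some costs. The running time has logarithmic factors, $\lambda$ must be known, and the admissible corruption rate is a smaller constant.
We also take $\Theta$ to be a box, as in~\cite[Theorem~3]{GM}, so that the iterates provably stay in $\Theta$.

\paragraph{A localized result.}
For losses with unbounded derivative, $\sigma$ grows with the size of $\Theta$.
The next theorem removes this dependence. The algorithm is unchanged and knows neither $\sigma_\star$ nor $\Gamma$.

\begin{theorem}\label{t:local}
Grant the assumptions of Theorem~\ref{t:main}.
Suppose that $\nabla R(\theta^\star)=0$, that the constants $L_j$ are valid on all of $\R^d$, and that
\[
\sigma(\theta)^2\le\sigma_\star^2+\Gamma\,\big(R(\theta)-R^\star\big)\quad\text{for all }\theta\in\Theta,\qquad\text{with}\quad\Gamma\eps^\beta\le c_\alpha\lambda .
\]
With probability at least $1-\delta$, for every choice of the outliers and every $T$,
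\[
\E\sqrt{R(\theta_T)-R^\star}\le12\,e^{-\tau T/31}\sqrt{R(\theta_0)-R^\star}+C_\alpha\sqrt{\cE(\sigma_\star)/\lambda}.
\]
\end{theorem}

\subsection{Least squares}

Take $\ell(z,y)=z^2/2-zy$, which is the square loss up to a term free of $z$.
Let $S=\E[XX^\top]$ satisfy $\lambda I\preceq S\preceq LI$, and let $S_{jj}\le L_j\le L$.
Write $\kappa=L/\lambda$ and $\|v\|_S^2=v^\top Sv$.

\begin{corollary}\label{c:ls}
Grant Assumption~\ref{a:data} and suppose that $\theta^\star=S^{-1}\E[YX]$ lies in $\Theta$.
Suppose that, for some $\varsigma>0$ and all unit vectors $v$,
\[
\|X^\top v\|_{L^{2+2\alpha}}\le C_X\|v\|_S\qquad\text{and}\qquad\|(Y-X^\top\theta^\star)X^\top v\|_{L^{1+\alpha}}\le\varsigma\sqrt L .
\]
Take $\eps=2\eta$, $B=dL\Delta$, $N=\max(n,3,d\sqrt L\Delta/\varsigma)$ and $T=\lceil62\log(N)/\tau\rceil$.
If $C_X^4\kappa\eta^\beta\le c_\alpha$ and $n\ge C_0(d\log N+\log(1/\delta))/\eta$, then with probability at least $1-\delta$,
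\[
\E\|\theta_T-\theta^\star\|_S\le C_\alpha\,\varsigma\sqrt\kappa\;\eta^{\alpha/(1+\alpha)}.
\]
The expected running time is $O\big(n\log^8(N)\sum_j\sqrt{L_j/\lambda}\big)$, which is at most $\widetilde O(nd\sqrt\kappa)$.
\end{corollary}

The noise may depend on $X$. For $\alpha=1$, the condition on it holds as soon as $\E[(Y-X^\top\theta^\star)^2\mid X]\le\varsigma^2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
&Features&Samples&Time&Error$/\varsigma$&Condition\\
\midrule
\cite{CAT}&fourth moments&$d/\eta$&$nd\kappa/\eta^6$&$\kappa\sqrt\eta$&$\eta\kappa^2\lesssim1$\\
\cite[Thm.~3]{JLST}&fourth moments&$d/\eta$&$nd\sqrt\kappa$&$\kappa\sqrt\eta$&$\eta\kappa^2\lesssim1$\\
\cite[Thm.~4]{JLST}&fourth moments&$d^2/\eta^3+d/\eta^4$&$nd\sqrt\kappa/\eta$&$\sqrt{\kappa\eta}$&$\eta\kappa\lesssim1$\\
\cite[Thm.~1.2]{ABCS}&Gaussian&$d/\eta^4$&$nd\sqrt\kappa/\eta$&$\sqrt{\kappa\eta}$&$\eta\kappa\lesssim1$\\
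Corollary~\ref{c:ls}&fourth moments&$d/\eta$&$n\sum_j\sqrt{L_j/\lambda}$&$\sqrt{\kappa\eta}$&$\eta\kappa\lesssim1$\\
\bottomrule
\end{tabular}
\caption{Fast robust least squares for $\alpha=1$ and constant success probability. Logarithms are omitted from sample sizes and times. The earlier running times are those reported in~\cite[Table~1]{ABCS}.}\label{tab}
\end{table}

\paragraph{Comparison with~\cite{JLST,ABCS}.}
Jambulapati et al.~\cite{JLST} asked whether a fast algorithm must use more samples in order to reach the error $\sqrt{\eta\kappa}$ under $\eta\kappa\lesssim1$.
Adil et al.~\cite{ABCS} obtained $\widetilde O(d/\eta^4)$ samples for Gaussian features and independent noise with four moments.
Corollary~\ref{c:ls} shows that $\widetilde O(d/\eta)$ samples suffice, even with heavy tails (Table~\ref{tab}).
The statistical query and low-degree lower bounds of~\cite{ABCS} give evidence that efficient algorithms with so few samples can improve neither this error nor the condition $\eta\kappa\lesssim1$.

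\section{A robust estimator of the partial derivatives}\label{s:est}

The intuition is as follows.
A group of outliers of mass $m$ that shifts the mean by $e$ creates a variance of about $\|e\|^2/m$ in one direction.
The lighter the group, the larger this variance, and the fewer columns of the gradient matrix are needed to see it.
Heavy groups take more columns to detect, but there can only be a few of them.
We therefore run cheap checks often and expensive checks rarely, and we keep the resulting weights until the end of the cycle.

\paragraph{Weights.}
A weight vector is an element $u\in[0,1]^n$, and its mass is $\ms(u)=\frac1n\sum_iu_i$.
For $I\subset\setint n$ we write $\ms(I)=|I|/n$, and $u\one_I$ is $u$ set to zero outside $I$.
For a matrix $A$ with rows $A_1,\dots,A_n$, let
\[
\bar A(u)=\frac{\sum_iu_iA_i}{\sum_iu_i},\qquad\Sigma_A(u)=\frac1n\sum_iu_i\big(A_i-\bar A(u)\big)\big(A_i-\bar A(u)\big)^\top,\qquad\Sigma_A(0)=0.
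\]
Centering at any other point increases $\Sigma_A(u)$ in the semidefinite order.
Hence $v\le u$ implies $\Sigma_A(v)\preceq\Sigma_A(u)$.

At iteration $t$, we denote by $G$ the matrix with rows $G_i=G_i(\vt_t)$, where $G_i(\theta)=\ell'(X_i^\top\theta,Y_i)X_i$.
The inner products $X_i^\top\theta_t$ and $X_i^\top z_t$ can be updated in time $O(n)$.
Since $d\le n$, any row or column of $G$ is then available in time $O(n)$.

\subsection{Trimming, sketching and filtering}

\paragraph{Trimming.}
At the start of a cycle we draw a Gaussian matrix $\Pi$ with $O(\log N)$ rows and store the vectors $\Pi X_i$.
By (T3) in Appendix~\ref{s:proofs}, it can be scaled so that, with probability at least $1-N^{-10}$,
\begin{equation}\label{e:JL}
\|x\|\le\|\Pi x\|\le2\|x\|\quad\text{for all }i,i'\in\setint n\text{ and }x\in\mathrm{span}(X_i,X_{i'}).
\end{equation}
At each iteration, let $\Pi G_{i_*}$ be the point among $\Pi G_1,\dots,\Pi G_n$ closest to their coordinate-wise median, and put $\nu_i=\|\Pi(G_i-G_{i_*})\|$.
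Let $\cK$ be $\setint n$ without the $\lfloor30\eps n\rfloor$ indices with the largest $\nu_i$, and let $F=\sum_{i\in\cK}\nu_i^2$.
All this costs $O(n\log N)$. The set $\cK$ is used for the current iteration only.

\paragraph{Sketching.}
Let $M$ have rows $G_i-G_{i_*}$ for $i\in\cK$ and zero rows otherwise, and denote its columns by $M^j$.
A \emph{sketch} $A\in\R^{n\times b}$ has independent columns, obtained by length-squared sampling~\cite{FKV}.
To produce one column, draw $i\in\cK$ with probability $\nu_i^2/F$, then $j$ with probability $M_{ij}^2/\nu_i^2$, and output $\sqrt{F/b}\,M^j/\|M^j\|$.
With the remaining probability, and also if $F=0$ or $\|M_i\|>\nu_i$, output zero.
A sketch costs $O(nb)$, and its squared Frobenius norm is at most $F$. Set
\[
K=\lceil\log_4d\rceil\qquad\text{and}\qquad b_k=\lceil200\cdot4^{-k}d\log N\rceil .
\]

\begin{lemma}\label{l:sketch}
Assume~\eqref{e:JL}, and let $s>0$, $F\le nds^2$ and $0\le k<K$.
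With probability at least $1-N^{-10}$, a sketch with $b_k$ columns satisfies, for all weight vectors $u$ supported in $\cK$,
\begin{equation}\label{e:sketch}
\|\Sigma_A(u)\|\le2\|\Sigma_G(u)\|+4^ks^2\qquad\text{and}\qquad\|\Sigma_G(u)\|\le2\|\Sigma_A(u)\|+4^ks^2 .
\end{equation}
\end{lemma}

\paragraph{Filtering.}
The next lemma is a version of the nearly linear time filters of~\cite{DHL,JLST,DKPP}.
We prove it because we need part~(b) to hold surely and for all sets $\cS$ at once.

\begin{lemma}\label{l:filter}
There is a randomized procedure $\mathtt{Filter}(A,u,r)$ that takes $A\in\R^{n\times b}$, a weight vector $u$ and $r>0$ with $\tr\Sigma_A(u)\le Nr^2$.
It runs in time $O(nb\log^4N)$ and returns a weight vector $u'\le u$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-N^{-10}$, we have $\|\Sigma_A(u')\|\le15r^2$.
\item[(b)] For every $\cS\subset\setint n$ with $\ms(u\one_\cS)\ge0.9$ and $\|\Sigma_A(u\one_\cS)\|\le r^2$, we have $\ms((u-u')\one_\cS)\le\ms(u-u')/2$.
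\end{enumerate}
\end{lemma}

\subsection{The estimator}

Algorithm~\ref{alg:est} maintains weights $w$ and a guess $s$ of the noise scale.
To \emph{restart} means to double $s$, reset $w$ to $\one$ and go back to line~3.
The frequency and the tolerance of the checks of level $k$ are
\[
\pi_k=\min\Big(1,\frac{K4^k}d\Big)\qquad\text{and}\qquad\mu_k=\eps\Big(\frac1{4^k(k+1)^4}+\frac1d\Big)\le2\eps .
\]
The tolerance is needed when $\alpha<1$. Small groups of clean samples can then have a large variance, and these groups change with $\vt_t$.
They bias the mean very little, but removing them again and again would use up the sample.

\begin{algorithm}[ht]
\caption{The gradient estimate at iteration $t$}\label{alg:est}
\begin{algorithmic}[1]
\STATE If a cycle starts, set $w\gets\one$ and $s\gets B/N$, and draw a new $\Pi$
\STATE Compute $i_*$, $(\nu_i)$, $\cK$ and $F$
\STATE If $s>BN$, return $\hg_t=0$. Otherwise, if $F>nds^2$, restart
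\FOR{$k=0,\dots,K-1$}
\IF{an independent coin with success probability $\pi_k$ succeeds}
\STATE Draw a sketch $A$ with $b_k$ columns
\STATE $u\gets w\one_\cK$, \ $u'\gets\mathtt{Filter}(A,u,\sqrt3\,2^ks)$, \ $D\gets\ms(u-u')$
\STATE If $D>48\mu_k$, \emph{accept} the check: $w_i\gets u_i'$ for all $i\in\cK$
\STATE If $\ms(\one-w)>16\eps$, restart
\ENDIF
\ENDFOR
\RETURN $\hg_t=\bar G(w\one_\cK)$, with each coordinate clipped to $[-B,B]$
\end{algorithmic}
\end{algorithm}

\paragraph{Regularity along trajectories.}
The analysis uses the following property of the sample.

\begin{definition}\label{d:reg}
Let $(\vt_t)$ be a finite sequence in $\Theta$ and let $h>0$.
Put $\xi_i^t=G_i(\vt_t)-\nabla R(\vt_t)$ and $\rho=h\sqrt{d/\eps}$.
The sequence is \emph{$h$-regular} if the following two conditions hold.
\begin{enumerate}
\item[(R1)] For each $t$ there is $\cH_t\subset\setint n$ with $\ms(\cH_t^c)\le30\eps$ such that
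\[
\max_{i\in\cH_t}\|\xi_i^t\|\le2\rho,\qquad\Big\|\frac1n\sum_{i\in\cH_t}\xi_i^t\Big\|\le89\sqrt\eps\,h,\qquad\frac1n\sum_{i\in\cH_t}\xi_i^t(\xi_i^t)^\top\preceq25h^2I .
\]
\item[(R2)] There is one set $\cG$ with $\ms(\cG^c)\le4\eps$ and, for all $t$ and $0\le k\le K$, a set $\cB_{t,k}$ with $\ms(\cB_{t,k})\le12\mu_k$, such that
\[
\frac1n\sum_{i\in\cG\setminus\cB_{t,k}}\xi_i^t(\xi_i^t)^\top\one\{\|\xi_i^t\|\le31\rho\}\preceq25\cdot4^kh^2I .
\]
\end{enumerate}
\end{definition}

Condition (R1) is a stability condition of the usual kind~\cite{DKP}.
What matters in (R2) is that $\cG$ does not depend on $t$.

Let $\Lambda_\alpha^2=34\sup_{k\ge0}4^{-k\beta}(k+1)^4$.
Define $h(\theta)$ as the smallest number of the form $2^lB/N$, with $l\ge0$ an integer, such that $\eps h(\theta)^2\ge\Lambda_\alpha^2\sigma(\theta)^2\eps^\beta$.
For $t$ in the cycle starting at $t_0$, put $H_t=\max_{t_0\le t'\le t}h(\vt_{t'})$. Then
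\begin{equation}\label{e:H}
\eps H_t^2\le C_\alpha\,\cE\Big(\max_{t_0\le t'\le t}\sigma(\vt_{t'})\Big).
\end{equation}

\begin{proposition}\label{p:reg}
With probability at least $1-\delta$ over the clean sample, the following holds for all outliers and all runs of Algorithm~\ref{alg:cgd}.
If $t$ belongs to the cycle starting at $t_0$ and $H_t\le BN$, then $(\vt_{t_0},\dots,\vt_t)$ is $H_t$-regular.
\end{proposition}

The proof uses the coordinate structure of the iterations.
An arbitrary sequence of $d$ points has $d^2$ degrees of freedom, but a cycle of CGD has at most $3d$ once its coordinates are chosen.
Covering all the trajectories of a cycle thus costs about as much as covering $\Theta$.

\paragraph{Error of the estimator.}
Let $e_t=\hg_t-\nabla R(\vt_t)$, and let $\E_t$ be the expectation given the data and all that precedes iteration $t$.
A single $e_t$ can be large, but the total over a cycle is controlled.

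\begin{proposition}\label{p:err}
On the event of Proposition~\ref{p:reg}, there are random variables $Z_t,Z_t'\ge0$ such that $\E_t\|e_t\|^2\le\E_t[Z_t+Z_t']$ and, for every $t$ in the cycle starting at $t_0$,
\[
\sum_{t'=t_0}^tZ_{t'}\le Cd\,\eps H_t^2\quad\text{surely},\qquad\text{and}\qquad\E_{t_0}\sum_{t'=t_0}^{t_0+d-1}Z'_{t'}\le d\,\frac{\eps B^2}{N^2}.
\]
\end{proposition}

\paragraph{Complexity.}
A cycle has $O(\log N)$ restarts, since $s$ starts at $B/N$ and is not doubled once it exceeds $BN$.
The loop of Algorithm~\ref{alg:est} is therefore entered at most $d+O(\log N)$ times per cycle.
The precondition of Lemma~\ref{l:filter} always holds there, because $\tr\Sigma_A(u)\le F/n\le ds^2$.
One pass through the loop has expected cost
\[
\sum_{k<K}\pi_k\,O(nb_k\log^4N)=O(nK^2\log^5N).
\]
Since $K=O(\log N)$ and $K^2=O(d)$, the passes of a cycle cost $O(nd\log^7N)$ in expectation.
Everything else costs $O(nd\log N)$ per cycle.

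\section{Related works}

Spectral filtering originates in~\cite{DKKLMS}, and high-dimensional robust estimators were brought to learning problems in~\cite{PSBR,Sever}.
For finite variance, filters applied to the full gradient give an error due to corruption that does not depend on $d$, and covering arguments allow the data to be reused~\cite{YCRB,GLZW}.
In particular, Gao et al.~\cite{GLZW} obtain nearly minimax rates for convex problems in polynomial time.
These methods process all $nd$ entries of the gradient matrix at every step.
With acceleration, the total time in~\cite{JLST} is $\widetilde O(nd\sqrt{L/\lambda})$, where $L$ is the global smoothness constant.
Our time $\widetilde O(n\sum_j\sqrt{L_j/\lambda})$ is never larger when $L_j\le L$, and is smaller by a factor $\sqrt d$ when $L_j\asymp L/d$.
Up to logarithms, it equals the bound of~\cite{AQRY} for accelerated CGD without any robustness.

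For $\alpha<1$, the optimal rate of mean estimation under directional moments is due to Cherapanamjeri et al.~\cite{CTBJ}, who also prune samples by their norm.
Linear regression without a noise variance is treated in polynomial time in~\cite{TLSJ}.

Random subsets of coordinates and random projections have been used to speed up robust aggregation in distributed learning~\cite{SH,AHJSDT,SAB}.
Information about outliers is carried from one round to the next in~\cite{AAL}, and in online robust mean estimation~\cite{KDXL}, where the coordinates of fixed vectors are revealed over time.
In our setting the vectors change at each step, depend on earlier outputs, and may have no covariance.
Accelerated coordinate methods with uniformly bounded derivative errors are analyzed in~\cite{DGTZ}.

\section{A guarantee without strong convexity}

Adding a ridge penalty extends Theorem~\ref{t:main} to convex risks.

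\begin{corollary}\label{c:cvx}
Grant the assumptions of Theorem~\ref{t:main} except strong convexity, and choose any $\lambda>0$.
Run Algorithm~\ref{alg:cgd} with $L_j+\lambda$ in place of $L_j$ and $\hg_t+\lambda(\vt_t-\theta_0)$ in place of $\hg_t$.
With probability at least $1-\delta$,
\[
\E[R(\theta_T)]-R^\star\le2\big(R(\theta_0)-R^\star\big)\Big(1-\frac\tau2\Big)^T+\frac\lambda2\|\theta_0-\theta^\star\|^2+\frac{C_\alpha\cE(\sigma)}\lambda .
\]
\end{corollary}

If $\lambda$ is of order $\sqrt{\cE(\sigma)}/\|\theta_0-\theta^\star\|$ and $N\ge B/\sigma$, the last two terms are of order $\|\theta_0-\theta^\star\|\,\sigma\eps^{\alpha/(1+\alpha)}$.
In the isotropic case, this gains a factor $\sqrt d$ over~\cite[Theorem~3]{GM}.

\section{Conclusion}

Robust coordinate gradient descent can reach the minimax excess risk, up to a logarithm, while reading on average a polylogarithmic number of columns of the data per iteration.
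The result is theoretical: we did not optimize the constants or the power of the logarithm in the running time, and we report no experiments.
We do not know whether the logarithm in~\eqref{e:eps} can be removed at the same cost per iteration.

\appendix

\section{A minimax lower bound}

The following result adapts to linear learning a construction with rare large values, similar to the one used for mean estimation in~\cite{CTBJ}.

\begin{proposition}\label{p:lower}
Let $\bar\sigma,\lambda>0$, $\alpha\in(0,1]$ and $\delta\le1/16$.
Suppose that $q:=\frac14\max(\eta,d/n,\log(1/\delta)/n)\le\frac14$.
For every randomized estimator $\widehat\theta\in\Theta$, there is a least-squares problem satisfying Assumptions~\ref{a:loss}--\ref{a:opt} with $\sigma\le\bar\sigma$ on which, with probability at least $2\delta$,
\[
\E[R(\widehat\theta)]-R^\star\ge\frac{\bar\sigma^2q^\beta}{128\lambda}.
\]
\end{proposition}

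\section{Proofs}\label{s:proofs}

Throughout, $p=1+\alpha$, so that $\beta=2-2/p$. By~\eqref{e:eps}, we have $N\ge n\ge1000d$ and $\eps\ge d/N$.
Besides the scalar Chernoff and Bernstein inequalities, we use three classical results.
\begin{enumerate}
\item[(T1)] (Matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}.)
Let $W$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\varrho$.
Then $\P[\|W\|\ge x]\le m2^{-x/\varrho}$ for $x\ge6\|\E W\|$.
If $\E W=I$, the spectrum of $W$ lies in $[1/2,2]$ with probability at least $1-2me^{-1/(8\varrho)}$.
\item[(T2)] (Control by two points~\cite[Theorem~3.1.1]{Tal}.)
Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates and let $\P[\omega\in\cA]\ge1/2$.
With probability at least $1-4\cdot2^{-x}$, there are $\omega',\omega''\in\cA$ such that $\omega_i\in\{\omega_i',\omega_i''\}$ for all but at most $x$ indices.
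\item[(T3)] (\cite[Theorem~II.13]{DS}.)
For $l\le m$, the singular values of an $m\times l$ standard Gaussian matrix are within $\sqrt l+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{t:main}}

Put $f=R-R^\star$ and $V_t=f(\theta_t)+\frac\lambda2\|z_t-\theta^\star\|^2$.
Strong convexity gives $f(\theta)\ge\frac\lambda2\|\theta-\theta^\star\|^2$ on $\Theta$, so $V_0\le2f(\theta_0)$.

\begin{lemma}\label{l:desc}
For arbitrary estimates $\hg_t$ chosen before $j_t$, all the iterates belong to $\Theta$, and
\[
\E_tV_{t+1}\le\Big(1-\frac\tau2\Big)V_t+\frac{2\tau}\lambda\E_t\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
Define $a_t$ by $\theta_t^j=c_jz_t^j+(1-c_j)a_t^j$, so that $a_0=\theta_0$.
For every $j$, selected or not, $\theta_{t+1}^j-c_jz_{t+1}^j=\vt_t^j-c_j\bar z_t^j$. Expanding the right side gives
\[
a_{t+1}^j=\frac{1-c_j\tau}{1+\tau}\,a_t^j+\frac{\tau(1+c_j)}{1+\tau}\,z_t^j ,
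\]
which is a convex combination. By induction, $a_t,z_t,\theta_t,\vt_t,\bar z_t\in\Theta$.

Drop the index $t$ and write $g=\nabla R(\vt)$.
If $j$ is selected, put $x=z_{t+1}^j-\bar z^j$ and $x_\star=(\theta^\star-\bar z)^j$.
Since $L_jc_j^2=\lambda/2$, we have
\[
f(\theta_{t+1})\le f(\vt)+c_jg^jx+\tfrac\lambda4x^2 .
\]
The number $x$ minimizes the $\lambda$-strongly convex function $x\mapsto c_j\hg^jx+\frac\lambda2x^2$ over $\Theta_j-\bar z^j$. Hence
\[
c_j\hg^jx+\tfrac\lambda2x^2+\tfrac\lambda2(x-x_\star)^2\le c_j\hg^jx_\star+\tfrac\lambda2x_\star^2 .
\]
Adding the two inequalities and using $-c_je^jx-\frac\lambda4x^2\le c_j^2(e^j)^2/\lambda$, we get
\[
V_{t+1}\le f(\vt)+\tfrac\lambda2\|\bar z-\theta^\star\|^2+c_j\hg^j(\theta^\star-\bar z)^j+c_j^2(e^j)^2/\lambda .
\]
Since $c_j\le1$, the average of the right side over $j$ is at most
\begin{equation}\label{e:avg}
f(\vt)+\tfrac\lambda2\|\bar z-\theta^\star\|^2+\tau\langle g,\theta^\star-\bar z\rangle+\tau\langle e,\theta^\star-\bar z\rangle+\tau\|e\|^2/\lambda .
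\end{equation}
We have $\tau(\theta^\star-\bar z)=\tau(\theta^\star-\vt)+(1-\tau)(\theta-\vt)$. By strong convexity,
\[
f(\vt)+\tau\langle g,\theta^\star-\bar z\rangle\le(1-\tau)f(\theta)-\tfrac{\tau\lambda}2\|\vt-\theta^\star\|^2 .
\]
Also $\|\bar z-\theta^\star\|^2\le(1-\tau)\|z-\theta^\star\|^2+\tau\|\vt-\theta^\star\|^2$.
The first three terms of~\eqref{e:avg} thus sum to at most $(1-\tau)V_t$.
Finally, $\bar z$ is a convex combination of $\theta$ and $z$, so $\frac\lambda2\|\bar z-\theta^\star\|^2\le V_t$.
This gives $\langle e,\theta^\star-\bar z\rangle\le V_t/2+\|e\|^2/\lambda$.
\end{proof}

Work on the event of Proposition~\ref{p:reg}. Lemma~\ref{l:desc} yields
\[
\E V_T\le(1-\tau/2)^TV_0+\frac{2\tau}\lambda\sum_{t<T}(1-\tau/2)^{T-1-t}\,\E\|e_t\|^2 .
\]
By Proposition~\ref{p:err} and~\eqref{e:H}, the sum of $\E\|e_t\|^2$ over any cycle is at most $C_\alpha d\,\cE(\sigma)$.
Within each cycle, bound the factors $(1-\tau/2)^{T-1-t}$ by the largest one.
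These largest factors sum to at most $1+(1-e^{-\tau d/2})^{-1}\le5/(\tau d)$.
This proves~\eqref{e:main}. The running time was bounded in Section~\ref{s:est}.\qed

\subsection{Proof of Theorem~\ref{t:local}}

\paragraph{Step 1.}
We show that $f(\vt_t)\le4V_t$.
For $u\in\R^d$, the point $\theta\pm u$ is the average, with weights $\tau/c_j$, of the points obtained by adding $\pm c_ju^j/\tau$ to the coordinate $j$ of $\theta$.
Convexity, coordinate smoothness and $L_jc_j/\tau\le\lambda/(2\tau^2)$ give
\[
f(\theta\pm u)\le f(\theta)\pm\langle\nabla R(\theta),u\rangle+\frac{\lambda}{4\tau^2}\|u\|^2 .
\]
As $\nabla R(\theta^\star)=0$, we have $f\ge0$ on $\R^d$.
Adding the two inequalities gives $f(\theta+u)\le2f(\theta)+\lambda\|u\|^2/(2\tau^2)$.
With $\theta=\theta_t$ and $u=\vt_t-\theta_t$, we obtain $f(\vt_t)\le2f(\theta_t)+\frac\lambda2\|z_t-\theta_t\|^2\le4V_t$.

\paragraph{Step 2.}
We use a stopping argument in the manner of Lenglart~\cite{Len}.
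Split time into stages of $T_0=d\lceil20/(\tau d)\rceil$ iterations, so that $20\le\tau T_0\le21$.
Consider one stage, condition on its past and number its times $0,\dots,T_0$.
Let $V^*=\max_{t\le T_0}V_t$, which is bounded.
For $x>0$, let $\zeta$ be the first $t$ with $V_t>x$, or $T_0$ if there is none.

For $t<\zeta$, Step~1 gives $\sigma(\vt_t)^2\le\sigma_\star^2+4\Gamma\min(V^*,x)$.
Apply Proposition~\ref{p:err} and~\eqref{e:H} to each of the $T_0/d$ cycles. If $c_\alpha$ is small enough, we get
\[
\frac{2\tau}\lambda\,\E\sum_{t<\zeta}\|e_t\|^2\le b+a\,\E\min(V^*,x),\qquad\text{where }a=10^{-3}\text{ and }b=C_\alpha\cE(\sigma_\star)/\lambda .
\]
Multiply the inequality of Lemma~\ref{l:desc} by $\one\{t<\zeta\}$.
Summing over $t$ gives the first bound below, and unrolling the recursion gives the second:
\begin{align}
x\,\P[V^*>x]\le\E V_\zeta&\le V_0+b+a\,\E\min(V^*,x),\label{e:st1}\\
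\E\big[V_{T_0}\one\{V^*\le x\}\big]&\le e^{-10}V_0+b+a\,\E\min(V^*,x).\label{e:st2}
\end{align}

\paragraph{Step 3.}
For $W\ge0$ and $y\ge0$, we have $\E\sqrt W=\int_0^\infty\P[W>x]\frac{dx}{2\sqrt x}$ and $\int_0^\infty\min(1,y/x)\frac{dx}{2\sqrt x}=2\sqrt y$.
Hence~\eqref{e:st1} gives $\E\sqrt{V^*}\le2\sqrt{V_0+b}+2a\E\sqrt{V^*}$, and so
\begin{equation}\label{e:max}
\E\sqrt{V^*}\le4\sqrt{V_0+b}.
\end{equation}
Using~\eqref{e:st2} with $x/a$ in place of $x$, and Markov's inequality, we find
\[
\P[V_{T_0}>x]\le\P[aV^*>x]+\min\Big(1,\frac{e^{-10}V_0+b}x\Big)+\E\min\Big(1,\frac{aV^*}x\Big).
\]
Integrating gives
\[
\E\sqrt{V_{T_0}}\le3\sqrt a\,\E\sqrt{V^*}+2\sqrt{e^{-10}V_0+b}\le\tfrac12\sqrt{V_0}+3\sqrt b .
\]
Return to the original numbering. By induction, $\E\sqrt{V_{lT_0}}\le2^{-l}\sqrt{V_0}+6\sqrt b$.
Take $l=\lfloor T/T_0\rfloor$ and apply~\eqref{e:max} to the next stage.
This gives $\E\sqrt{V_T}\le8\cdot2^{-\tau T/21}\sqrt{2f(\theta_0)}+28\sqrt b$, which implies the theorem.\qed

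\subsection{Proof of Corollaries~\ref{c:ls} and~\ref{c:cvx}}

For least squares, $f(\theta)=\frac12\|\theta-\theta^\star\|_S^2$ and $G(\theta)=XX^\top(\theta-\theta^\star)-(Y-X^\top\theta^\star)X$.
Centering at most doubles an $L^p$ norm, so the Cauchy--Schwarz inequality gives
\[
\sigma(\theta)\le2\sqrt L\big(\varsigma+C_X^2\|\theta-\theta^\star\|_S\big).
\]
Since $C_X,\kappa\ge1$, the hypotheses imply~\eqref{e:eps} when $c_\alpha$ is small.
Theorem~\ref{t:local} therefore applies with $\sigma_\star^2=8L\varsigma^2$ and $\Gamma=16C_X^4L$.
We have $B/N\le\varsigma\sqrt L$, so $\cE(\sigma_\star)\le9L\varsigma^2\eps^\beta$.
The optimization term is at most $12N^{-2}\sqrt L\Delta\le12\varsigma/N\le12\varsigma\eps$.
This proves Corollary~\ref{c:ls}.

For Corollary~\ref{c:cvx}, apply Lemma~\ref{l:desc} to $R_\lambda=R+\frac\lambda2\|\cdot-\theta_0\|^2$. The errors $e_t$ are the same as for $R$.
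Propositions~\ref{p:reg} and~\ref{p:err} remain valid, because their proofs use neither strong convexity nor the values of the increments $z_{t+1}^{j_t}-\bar z_t^{j_t}$.
So~\eqref{e:main} holds for $R_\lambda$.
We conclude with $R\le R_\lambda$ and $R^\star\le\min_\Theta R_\lambda\le R^\star+\frac\lambda2\|\theta^\star-\theta_0\|^2$.\qed

\subsection{Proof of Lemma~\ref{l:sketch}}

The case $F=0$ is trivial.
By~\eqref{e:JL}, $\|M_i\|\le\nu_i$, so the column $j$ is drawn with probability $\|M^j\|^2/F$. Hence $\E[AA^\top]=MM^\top$.
Put $x=n4^ks^2$ and $W=MM^\top+xI$.
To each column $a$ of $A$, associate the matrix $W^{-1/2}(aa^\top+\frac x{b_k}I)W^{-1/2}$.
These matrices are independent and the expectation of their sum is $I$. Their norms are at most
\[
\frac{F/x+1}{b_k}\le\frac{2d}{4^kb_k}\le\frac1{100\log N}.
\]
By (T1), with probability at least $1-N^{-10}$,
\[
AA^\top\preceq2MM^\top+xI\qquad\text{and}\qquad MM^\top\preceq2AA^\top+xI .
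\]
For $u\neq0$, let $Q=\mathrm{diag}(u)-uu^\top/\sum_iu_i$, which satisfies $0\preceq Q\preceq I$.
We have $n\|\Sigma_A(u)\|=\|A^\top QA\|=\|Q^{1/2}AA^\top Q^{1/2}\|$, and likewise for $M$.
If $u$ is supported in $\cK$, then $\Sigma_M(u)=\Sigma_G(u)$, and~\eqref{e:sketch} follows.\qed

\subsection{Proof of Lemma~\ref{l:filter}}

Let $q=\lceil\log_2N\rceil$. Starting from $v=u$, repeat the following round at most $C\log^2N$ times, and then return $v$.
Put $\Sigma=\Sigma_A(v)$ and draw a matrix $\Omega$ with $m=\lceil C\log N\rceil$ rows and independent $\mathcal N(0,1/m)$ entries. Compute
\[
U=\Omega\Sigma^q,\qquad\psi_i=\|U(A_i-\bar A(v))\|^2,\qquad\Psi=\frac1n\sum_iv_i\psi_i .
\]
If $\Sigma=0$ or $\Psi\le8r^2\|U\|_F^2$, stop.
Otherwise replace $v_i$ by $v_i'=v_i(1-x\psi_i)_+$, where $x>0$ solves $\frac1n\sum_iv_i'\psi_i=\Psi/2$.
This equation is piecewise linear in $x$ and is solved by sorting the $\psi_i$.
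Multiplying a vector by $\Sigma$ costs $O(nb)$, so a round costs $O(nb\log^2N)$.

\paragraph{Proof of (b).}
We show by induction that each round takes at most half of its removed mass from $\cS$.
If this holds for the earlier rounds, then $\ms(v\one_\cS)\ge0.8$ and $\ms(v\one_{\cS^c})\le0.1$. We have the identity
\[
\ms(v\one_\cS)\big(\bar A(v\one_\cS)-\bar A(v)\big)=-\frac1n\sum_{i\notin\cS}v_i\big(A_i-\bar A(v)\big).
\]
With the Cauchy--Schwarz inequality, it shows that in a round that does not stop,
\begin{align*}
\frac1n\sum_{i\in\cS}v_i\psi_i&=\tr\big(U\Sigma_A(v\one_\cS)U^\top\big)+\ms(v\one_\cS)\big\|U\big(\bar A(v\one_\cS)-\bar A(v)\big)\big\|^2\\
&\le r^2\|U\|_F^2+\frac{\ms(v\one_{\cS^c})}{\ms(v\one_\cS)}\,\Psi\le\frac\Psi4 .
\end{align*}
The mass removed from $\cS$ is thus at most $x\Psi/4$.
The total removed mass is $\frac1n\sum_iv_i\min(1,x\psi_i)\ge\frac xn\sum_iv_i'\psi_i=x\Psi/2$.

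\paragraph{Proof of (a).}
Consider the $n$ vectors $\Sigma^q(A_i-\bar A(v))$ and an orthonormal eigenbasis of the range of $\Sigma$, which has dimension at most $n$.
By (T3), with probability at least $1-N^{-10}$, in every round $\Omega$ multiplies all their squared norms by factors in $[0.9,1.1]$.
Then both $\Psi/\tr\Sigma^{2q+1}$ and $\|U\|_F^2/\tr\Sigma^{2q}$ lie in $[0.9,1.1]$ whenever $\Sigma\neq0$.

If the round stops, then $\tr\Sigma^{2q+1}\le10r^2\tr\Sigma^{2q}$. By H\"older's inequality,
\[
\|\Sigma\|\le(\tr\Sigma^{2q+1})^{1/(2q+1)}\le10r^2n^{1/(2q+1)}\le15r^2 .
\]
If it does not stop, then $\|\Sigma\|>r^2$.
Let $\Sigma'=\Sigma_A(v')\preceq\Sigma$.
For a unit eigenvector $y$ of $\Sigma'$, Jensen's inequality gives $y^\top\Sigma^{2q}y\ge(y^\top\Sigma y)^{2q}\ge(y^\top\Sigma'y)^{2q}$. Therefore
\[
\tr(\Sigma')^{2q+1}\le\tr(\Sigma^{2q}\Sigma')\le\frac1n\sum_iv_i'\|\Sigma^q(A_i-\bar A(v))\|^2\le\frac\Psi{1.8}\le\frac23\tr\Sigma^{2q+1}.
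\]
The quantity $\tr\Sigma^{2q+1}$ is initially at most $(Nr^2)^{2q+1}$, and it exceeds $(r^2)^{2q+1}$ in every round that does not stop.
So some round among the first $C\log^2N$ stops.\qed

\subsection{Proof of Proposition~\ref{p:reg}}

We start with a factorization lemma of Nikishin--Maurey type~\cite{Maurey}.

\begin{lemma}\label{l:fact}
Let $\xi\in\R^d$ satisfy $\E|\langle\xi,v\rangle|^p\le\varsigma^p$ for all unit vectors $v$.
Then $\E\|\xi\|^p\le2d^{p/2}\varsigma^p$.
Moreover, for each $\mu\in(0,1)$ there is a Borel set $U$ such that $\P[\xi\notin U]\le\mu$ and $\E[\xi\xi^\top\one\{\xi\in U\}]\preceq34\varsigma^2\mu^{1-2/p}I$.
\end{lemma}

\begin{proof}
We may assume $\varsigma>0$. Let $W\succeq0$ have trace one, and let $g\sim\mathcal N(0,W)$ be independent of $\xi$. Then
\[
(2/\pi)^{p/2}\,\E(\xi^\top W\xi)^{p/2}\le\E|\langle\xi,g\rangle|^p\le\varsigma^p\,\E\|g\|^p\le\varsigma^p .
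\]
So $\E(\xi^\top W\xi)^{p/2}\le2\varsigma^p$. The choice $W=I/d$ gives the first claim.

Consider the convex set of matrices $\E[\varphi(\xi)\xi\xi^\top]$, where $\varphi:\R^d\to[0,1]$ is Borel with bounded support and $\E\varphi(\xi)\ge1-\mu/2$.
Put $c=17\varsigma^2\mu^{1-2/p}$ and suppose that this set misses the open convex set $\{Q:Q\prec cI\}$.
By separation, there is $W\succeq0$ of trace one such that $\E[\varphi(\xi)\xi^\top W\xi]\ge c$ for all these $\varphi$.
Let $r^p=8\varsigma^p/\mu$, so that $\P[\xi^\top W\xi>r^2]\le\mu/4$.
Take for $\varphi$ the indicator of the intersection of $\{\xi^\top W\xi\le r^2\}$ with a large ball.
Then $\E[\varphi(\xi)\xi^\top W\xi]\le2\varsigma^pr^{2-p}\le16\varsigma^2\mu^{1-2/p}<c$, a contradiction.
So some $\varphi$ satisfies $\E[\varphi(\xi)\xi\xi^\top]\prec cI$, and $U=\{\varphi\ge1/2\}$ has the required properties.
\end{proof}

\paragraph{Step 1.}
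Fix $h\ge B/N$ and a deterministic sequence $(\vt_t)$ of at most $d$ points of $\Theta$ with $h(\vt_t)\le h$.
In Steps~1 and~2, the vectors $\xi_i^t$ are computed from the clean sample.
The definition of $\Lambda_\alpha$ gives
\[
34\,\sigma(\vt_t)^2\mu_k^{1-2/p}\le34\,\sigma(\vt_t)^2\eps^{\beta-1}4^{k(1-\beta)}(k+1)^4\le4^kh^2 .
\]
Lemma~\ref{l:fact} thus provides sets $U_{t,k}$ with $\P[\xi_i^t\notin U_{t,k}]\le\mu_k$ and $\E[\xi_i^t(\xi_i^t)^\top\one\{\xi_i^t\in U_{t,k}\}]\preceq4^kh^2I$.
Let $\cA$ be the set of samples such that, for all $t$ and $k\le K$,
\begin{equation}\label{e:A}
\frac1n\sum_i\one\{\xi_i^t\notin U_{t,k}\}\le6\mu_k,\qquad\frac1n\sum_i\xi_i^t(\xi_i^t)^\top\one\{\xi_i^t\in U_{t,k},\,\|\xi_i^t\|\le32\rho\}\preceq6\cdot4^kh^2I .
\end{equation}
Both $n\mu_k$ and $nh^2/\rho^2$ are at least $n\eps/d\ge C_0\log N$.
By (T1) and a union bound over $t$ and $k$, the set $\cA$ has probability at least $1/2$.

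This probability is far too small for a covering argument, so we boost it by deleting samples, in the spirit of~\cite{JR}.
All the summands in~\eqref{e:A} are nonnegative or positive semidefinite.
By (T2), with probability at least $1-4\cdot2^{-\eps n}$, there is therefore a set $\cG_0$ with $\ms(\cG_0^c)\le\eps$ such that all the sums in~\eqref{e:A}, restricted to $\cG_0$, obey the same bounds with $12$ in place of $6$.

\paragraph{Step 2.}
Put $\bar L=\gamma\E\|X\|^2$ and $r_0=h/\sqrt\eps$. Then $2(\sigma(\vt_t)/r_0)^p\le2\eps/\Lambda_\alpha^p\le\eps$.
By Markov's inequality and Lemma~\ref{l:fact}, each of the events $\{\gamma\|X_i\|^2>\bar L/\eps\}$ and $\{\|\xi_i^t\|>\rho\}$ has probability at most $\eps$.
With probability at least $1-(d+1)e^{-\eps n/3}$, the first occurs for at most $2\eps n$ indices, and so does the second for each $t$.

Let $\psi$ denote clipping to $[-r_0,r_0]$. For a unit vector $v$, the variable $\langle\xi_i^t,v\rangle$ is centered, so
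\[
|\E\psi(\langle\xi_i^t,v\rangle)|\le\sigma(\vt_t)^pr_0^{1-p}\le\eps r_0\qquad\text{and}\qquad\E\psi(\langle\xi_i^t,v\rangle)^2\le\eps r_0^2 .
\]
Take a $1/2$-net of the unit sphere with at most $5^d$ points.
By Bernstein's inequality, with probability at least $1-d\,5^de^{-0.3\eps n}$, we have $\frac1n\sum_i\psi(\langle\xi_i^t,v\rangle)\le2\eps r_0$ for all $t$ and all $v$ in the net.

Assume that all the events above hold, and let the outliers be arbitrary.
Let $\cG$ consist of the indices in $\cG_0$ that were not replaced and satisfy $\gamma\|X_i\|^2\le\bar L/\eps$. Put
\[
\cB_{t,k}=\{i\in\cG:\xi_i^t\notin U_{t,k}\}\qquad\text{and}\qquad\cH_t=\{i\in\cG\setminus\cB_{t,0}:\|\xi_i^t\|\le\rho\}.
\]
Then $\ms(\cG^c)\le4\eps$, $\ms(\cB_{t,k})\le12\mu_k$ and $\ms(\cH_t^c)\le4\eps+24\eps+2\eps=30\eps$.
Step~1 gives $\frac1n\sum_{\cH_t}\xi_i^t(\xi_i^t)^\top\preceq12h^2I$.
Since $x\le\psi(x)+x^2/r_0$, every $v$ in the net satisfies
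\[
\frac1n\sum_{i\in\cH_t}\langle\xi_i^t,v\rangle\le2\eps r_0+30\eps r_0+12h^2/r_0=44\sqrt\eps\,h .
\]
Hence $\|\frac1n\sum_{\cH_t}\xi_i^t\|\le88\sqrt\eps\,h$.

\paragraph{Step 3.}
Now move each $\vt_t$ by at most $\Delta/N^3$ within $\Theta$.
For $i\in\cG$, the vector $\xi_i^t$ moves by at most
\[
(\bar L/\eps+\bar L)\Delta/N^3\le2B/(\eps N^3)\le\sqrt\eps\,h\le\rho .
\]
In particular, a vector of norm at most $31\rho$ after the move had norm at most $32\rho$ before.
Using $(x+y)(x+y)^\top\preceq2xx^\top+2\|y\|^2I$, we see that every such perturbed sequence is $h$-regular, with the same sets.

\paragraph{Step 4.}
Fix a length $l\le d$ and $l-1$ successive coordinates.
The first $l$ query points of a cycle that uses these coordinates are a fixed linear function of $\theta_{t_0}$, $z_{t_0}$ and the $l-1$ increments $z_{t+1}^{j_t}-\bar z_t^{j_t}$.
They therefore lie in a deterministic subspace of $(\R^d)^l$ of dimension at most $3d$, which is the same for all cycles.

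Fix also a value $h\le BN$ in the range of $h(\cdot)$. There are $O(\log N)$ such values.
Consider the sequences in this subspace whose terms lie in $\Theta$ and satisfy $h(\vt_t)\le h$.
This set has diameter at most $\Delta$ for the norm $\max_t\|\vt_t\|$.
By a volume comparison, it contains a $\Delta/N^3$-net of itself with at most $(1+2N^3)^{3d}$ elements.

Apply Steps~1--3 to every element of these nets, for all $l$, all $h$ and all of the at most $d^d$ coordinate sequences.
The total failure probability is at most $\exp(Cd\log N-0.3\eps n)$.
By~\eqref{e:eps}, this is at most $\delta$ when $C_0$ is large enough.\qed

\subsection{Proof of Proposition~\ref{p:err}}

Fix a cycle starting at $t_0$.
We say that a \emph{failure} occurs when~\eqref{e:JL}, \eqref{e:sketch} or the conclusion of Lemma~\ref{l:filter}(a) is violated during this cycle.
Given the past and no earlier failure, each violation has probability at most $N^{-10}$.
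There are fewer than $N^3$ occasions, so the cycle contains a failure with probability at most $N^{-7}$.
Without failure, a check of level $k$ produces $u'$ with
\begin{equation}\label{e:cert}
\|\Sigma_G(u')\|\le2\cdot45\cdot4^ks^2+4^ks^2\le100\cdot4^ks^2 .
\end{equation}

In Steps~1--3 we consider a moment of iteration $t$ before any failure, and we assume $H_t\le BN$.
We put $h=H_t$ and use the sets of Definition~\ref{d:reg} for the $h$-regular sequence $(\vt_{t_0},\dots,\vt_t)$.
These three steps are deterministic, so it does not matter that the sets depend on the run.

\paragraph{Step 1: trimming.}
We show that at each iteration $t'\in[t_0,t]$,
\begin{equation}\label{e:trim}
\max_{i\in\cK}\|\xi_i^{t'}\|\le31\rho\qquad\text{and}\qquad F\le Cndh^2 .
\end{equation}
Drop the index $t'$. Put $r=15\sqrt d\,h$ and $J=\{i\in\cH:\|\xi_i\|\le r\}$.
By (R1), $\frac1n\sum_\cH\|\xi_i\|^2\le25dh^2$, so $\ms(J)\ge1-30\eps-1/9\ge3/4$.
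Fix $i_0\in J$. Then $\|\Pi G_i-\Pi G_{i_0}\|\le4r$ for all $i\in J$.

In each coordinate, at least $n/4$ indices of $J$ have values at least as far from that of $\Pi G_{i_0}$ as the median is.
Summing squares over the coordinates shows that the median is within $8r$ of $\Pi G_{i_0}$.
Hence $\|G_{i_*}-G_{i_0}\|\le16r$, and
\[
\|\xi_{i_*}\|\le17r=255\sqrt\eps\,\rho\le9\rho .
\]
It follows that $\nu_i\le22\rho$ on $\cH$.
At most $\lfloor30\eps n\rfloor$ indices lie outside $\cH$, so $\nu_i\le22\rho$ on $\cK$ as well. This gives the first claim.
For the second,
\[
\frac Fn\le\frac4n\sum_{i\in\cH}(\|\xi_i\|+17r)^2+30\eps(22\rho)^2\le Cdh^2 .
\]

\paragraph{Step 2: the scale stays bounded.}
We show that no restart occurs from a value $s\ge C_1h$, where $C_1\ge5$ is a large absolute constant.
By~\eqref{e:trim}, none occurs at line~3.

Consider any accepted check of this cycle made with this value of $s$, say at iteration $t'\le t$ and level $k$.
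Put $\cS=\cG\setminus\cB_{t',k}$.
Before the check we have $\ms(\one-w)\le16\eps$, so
\[
\ms(u\one_\cS)\ge1-(16+30+4+24)\eps\ge0.9 .
\]
By (R2) and~\eqref{e:trim}, $\|\Sigma_G(u\one_\cS)\|\le25\cdot4^kh^2\le4^ks^2$.
By~\eqref{e:sketch}, $\|\Sigma_A(u\one_\cS)\|\le3\cdot4^ks^2$.
Lemma~\ref{l:filter}(b) then shows that a mass at least $D/2$ is removed from $\cG^c\cup\cB_{t',k}$.
Since $D>48\mu_k$, a mass at least $D/2-12\mu_k\ge D/4$ is removed from $\cG^c$.

The set $\cG$ is the same for all these checks.
Summing over them gives $\ms(\one-w)\le4\ms(\cG^c)\le16\eps$, so no restart occurs at line~9.

The sequence $H_t$ is nondecreasing within the cycle, and $s$ starts at $B/N\le H_{t_0}$.
We conclude that, at every moment of iteration $t$ before any failure,
\begin{equation}\label{e:scale}
s\le2C_1H_t .
\end{equation}
This also holds when $H_t>BN$, because $s\le2BN$ at all times.

\paragraph{Step 3: accuracy.}
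For the current $G$ and $s$, and a weight vector $u$ supported in $\cK$, define
\begin{align*}
\phi_k(u)&=\min\big\{\ms(u-v):0\le v\le u,\ \|\Sigma_G(v)\|\le100\cdot4^ks^2\big\},\\
\widetilde\phi_k(u)&=\min(\phi_k(u),\eps)\,\one\{\phi_k(u)>48\mu_k\}.
\end{align*}
Both are nondecreasing in $u$: if $v$ is feasible for $u$ and $u''\le u$, then the entrywise minimum $v\wedge u''$ is feasible for $u''$, and $u''-v\wedge u''\le u-v$.
Also, $\phi_k$ is nonincreasing in $k$.

Suppose that Algorithm~\ref{alg:est} reaches its last line, with $u=w\one_\cK$. We claim that
\begin{equation}\label{e:acc}
\|e_t\|^2\le C\eps(h^2+s^2)+CKs^2\sum_{k<K}4^k\widetilde\phi_k(u).
\end{equation}
For weights $v'\le v$, the Cauchy--Schwarz inequality gives $\ms(v')\|\bar G(v')-\bar G(v)\|\le(\ms(v-v')\|\Sigma_G(v)\|)^{1/2}$.
Comparing two weight vectors $v,v'$ of mass at least $3/4$ with $v\wedge v'$, we obtain
\begin{equation}\label{e:two}
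\|\bar G(v)-\bar G(v')\|^2\le16\,\ms(|v-v'|)\max\big(\|\Sigma_G(v)\|,\|\Sigma_G(v')\|\big).
\end{equation}

Write $\phi_k=\phi_k(u)$ and let $v_k$ attain this minimum.
As $\tr\Sigma_G(u)\le F/n\le ds^2\le4^Ks^2$, we have $\phi_K=0$ and $v_K=u$.
Let $k_0$ be the smallest $k\ge0$ such that $2^ks\ge h$ or $k=K$. Then $2^{k_0}s\le\max(s,2h)$.
For $k_0\le k<K$, the vector $u\one_{\cH_t}$ is feasible by (R1), so $\phi_k\le30\eps$.
Since $\ms(u)\ge1-46\eps$, we get $\ms(v_k)\ge1-76\eps$ for $k_0\le k\le K$.

Apply~\eqref{e:two} to consecutive terms of the chain $\one_{\cH_t},v_{k_0},v_{k_0+1},\dots,v_K$.
We have $\ms(|\one_{\cH_t}-v_{k_0}|)\le106\eps$ and $\ms(|v_k-v_{k+1}|)\le2\phi_k$. Together with (R1), this yields
\[
\|\bar G(u)-\nabla R(\vt_t)\|\le C\sqrt\eps\,(h+s)+Cs\sum_{k_0\le k<K}2^k\sqrt{\phi_k}.
\]
In this sum, $\phi_k\le48\mu_k+30\widetilde\phi_k(u)$. Moreover,
\[
\sum_{k<K}2^k\sqrt{\mu_k}\le\sqrt\eps\Big(\sum_{k\ge0}\frac1{(k+1)^2}+\frac{2^K}{\sqrt d}\Big)\le4\sqrt\eps .
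\]
Clipping does not increase the error, since $\|\nabla R(\vt_t)\|\le B$.
The Cauchy--Schwarz inequality over $k$ now gives~\eqref{e:acc}.

\paragraph{Step 4: charging the error to the removed mass.}
During iteration $t$, at most one coin is tossed for each pair $(s,k)$. We define two quantities for such a pair.
\begin{itemize}
\item If the coin is tossed before any failure, $\Phi_{t,s,k}$ is the value of $\widetilde\phi_k(w\one_\cK)$ just before the toss. Otherwise it is zero.
\item If the check is run and accepted, with no failure up to and including it, then $\chi_{t,s,k}=\min(D,\eps)$. Otherwise it is zero.
\end{itemize}
By~\eqref{e:cert}, a check without failure has $D\ge\phi_k(w\one_\cK)$, and therefore $\chi_{t,s,k}\ge\Phi_{t,s,k}$.
Given the history before a toss that precedes any failure, the check is run and does not fail with probability at least $\pi_k/2$. Hence
\begin{equation}\label{e:charge}
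\pi_k\,\E_t\Phi_{t,s,k}\le2\,\E_t\chi_{t,s,k}.
\end{equation}

Let $O_t$ be the event that no failure occurs up to the end of iteration $t$. We claim that, on $O_t$,
\begin{equation}\label{e:path}
\|e_t\|^2\le C\eps H_t^2+Cd\sum_{s,k}s^2\pi_k\Phi_{t,s,k}.
\end{equation}
We always have $\|e_t\|^2\le4dB^2\le4\eps(BN)^2$.
With~\eqref{e:scale}, this proves the claim if $H_t>BN$ or if the final value of $s$ exceeds $BN$.

Otherwise~\eqref{e:acc} applies. Consider the last pass through the loop, during which the weights only decrease, and let $u$ be the final weights.
If $\pi_k=1$, the check of level $k$ was run.
Either it was accepted, and then $\phi_k(u)=0$, or it was not, and then $\phi_k(u)\le D\le48\mu_k$.
In both cases $\widetilde\phi_k(u)=0$.
If $\pi_k<1$, then $K4^k=d\pi_k$, and $\widetilde\phi_k(u)\le\Phi_{t,s,k}$ by monotonicity.
So~\eqref{e:path} follows from~\eqref{e:acc} and~\eqref{e:scale}.

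With the constant $C$ of~\eqref{e:path}, define
\[
Z_t=C\eps H_t^2+2Cd\sum_{s,k}s^2\chi_{t,s,k}\qquad\text{and}\qquad Z_t'=4dB^2\one_{O_t^c}.
\]
By~\eqref{e:charge} and~\eqref{e:path}, $\E_t\|e_t\|^2\le\E_t[Z_t+Z_t']$.

For a fixed value of $s$, the charges $\chi_{t',s,k}$ of the whole cycle sum to at most $17\eps$.
Indeed, the accepted checks other than the last remove a total mass of at most $16\eps$, and the last charge is at most $\eps$.
By~\eqref{e:scale}, only dyadic multiples $s$ of $B/N$ with $s\le2C_1H_t$ are charged up to time $t$, and their squares sum to at most $CH_t^2$.
Hence $\sum_{t'=t_0}^tZ_{t'}\le Cd\,\eps H_t^2$.
Finally, the expected sum of the $Z_{t'}'$ over the cycle is at most $4d^2B^2N^{-7}\le d\,\eps B^2/N^2$.\qed

\subsection{Proof of Proposition~\ref{p:lower}}

Put $y_0=\bar\sigma/(4\sqrt\lambda\,q^{1/p})$, $a=qy_0/\sqrt{\lambda d}$ and $\Theta=[-a,a]^d$.
Let $J$ be uniform on $\setint d$, and let $W$ be an independent Bernoulli variable with mean $q$.
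For $\omega\in\{-1,1\}^d$, let $X$ be $\sqrt{\lambda d}$ times the $J$-th basis vector and let $Y=y_0\omega^JW$.

For the square loss, $R(\theta)-R^\star=\frac\lambda2\|\theta-a\omega\|^2$, which is at most $2q^2y_0^2$ on $\Theta$.
We have $|X^\top\theta-Y|\le y_0(q+W)$, and $\|X^\top v\|_{L^p}\le\sqrt\lambda$ for unit vectors $v$.
Hence $\sigma\le4q^{1/p}y_0\sqrt\lambda=\bar\sigma$.
The bound to be proved equals $q^2y_0^2/8$.

Suppose first that $q=d/(4n)$ or $q=\eta/4$, and draw $\omega$ uniformly.
In the first case the adversary does nothing.
In the second it sets all the labels to zero whenever at most $\eta n$ of them are nonzero.
By Markov's inequality, for each $j$, with probability at least $3/4$ no nonzero label is observed with $J=j$.
The sign $\omega^j$ is then uniform given the data.
The average excess risk is thus at least $\frac34\cdot\frac\lambda2da^2=\frac38q^2y_0^2$.
Since it never exceeds $2q^2y_0^2$, its expectation over the randomness of the estimator is at least $q^2y_0^2/8$ with probability at least $1/8\ge2\delta$.
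The same then holds for some fixed $\omega$.

Suppose now that $q=\log(1/\delta)/(4n)$, and let the adversary do nothing.
All the labels vanish with probability $(1-q)^n\ge\sqrt\delta\ge4\delta$, and the data then do not depend on $\omega$.
For each such dataset, one of $\omega=\pm(1,\dots,1)$ gives an expected excess risk of at least $\frac\lambda2da^2=q^2y_0^2/2$.
For one of the two signs, this happens with probability at least $2\delta$.\qed

\end{document}
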